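# The Ericson Transition for Growing Blocks of the Scattering Matrix: Three Thresholds in the Symplectic Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scattering amplitudes are simultaneously Gaussian in the Ericson regime $\Xi\gg1$. For the symplectic Poisson kernel we observe two groups of $p$ channels. Each group has a common transmission coefficient bounded away from zero, and all other transmission coefficients are arbitrary. For three natural blocks of amplitudes we prove that the total variation distance from the Gaussian law is asymptotically an error function with an explicit argument. The Gaussian law fails at $p\sim\Xi^{1/3}$ for the reflection block of a group whose coupling stays away from ideal, and at $p\sim\Xi^{1/2}$ for the full block between the groups. At fixed spin orientations the latter threshold rises to $\Xi^{2/3}$, and never further, when the transmission coefficients satisfy one relation. For equivalent channels this relation is $T=2/3$.

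## I. Introduction

When many resonances overlap, the amplitudes of a chaotic scattering process become Gaussian [1,2]. This Ericson regime is controlled by $\Xi=(2\pi)^{-1}\sum_{c=1}^M T_c$, where the $T_c$ are the transmission coefficients of the $M$ channels. The approach of a single amplitude to the Gaussian was recently expanded in $1/\Xi$ for $\beta=2$ [3], $\beta=4$ [4] and $\beta=1$ [5], starting from supersymmetric integral representations [6,7].

In the symplectic case, Köhnes and Guhr [4] omit the spin indices because the four spin amplitudes are equally distributed. They find a quartic correction proportional to $1-T_a-T_b$. These two observations suggest a question about the joint law. How many amplitudes are Gaussian at the same time? Does this number grow when the quartic correction vanishes, and does it depend on which spin amplitudes are observed?

The known answers concern ideal coupling. A $p\times p$ block of a Haar orthogonal $M\times M$ matrix is Gaussian in total variation precisely for $p=o(M^{1/2})$ [8], with extensions to rectangles in [9,10]. The same condition suffices for principal blocks of the circular orthogonal ensemble [11]; see also [12]. These proofs use an explicit density. For non-ideal leads, even the density of reflection eigenvalues involves hypergeometric functions of matrix arguments [13], and we know of no threshold result. For Wishart matrices, the role of triangles [14] and four-cycles [15] is known, as is an error-function profile [16]; see also [17].

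We have two objectives. First, we prove a Gaussian approximation for growing blocks that is uniform in the unobserved channels. Second, we calculate the whole transition curve, which shows that the thresholds are sharp.

We work with the Poisson kernel [18]. It is the exact law of $S$ in the Heidelberg approach with a Lorentzian Hamiltonian ensemble, whose local statistics in the large-matrix limit are those of the Gaussian ensemble [19]. We take its barrier representation [19] as the definition of the model,

$$
S=r+t\,U(1+rU)^{-1}t,\qquad t=\sqrt T,\quad r=\sqrt{1-T},\quad T=\operatorname{diag}(T_c)\otimes 1_2, \tag{1}
$$

with $0<T_c\le1$. The dual of a matrix is $K^D=JK^{\mathsf T}J^{-1}$, where $J=1_M\otimes i\sigma_y$. The matrix $U$ is drawn from the circular symplectic ensemble. It is unitary and self-dual, and its law is invariant under $U\to gUg^D$ for unitary $g$. In particular $\mathbb ES=r$.

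Our method starts from integration by parts on the unitary group, as in the Schwinger–Dyson equations of [20]. We construct vector fields that leave a block of $S$ fixed, and others that translate it. They give the logarithmic gradient of the density of the block, and hence its Fisher information, a quantity used for Wishart matrices in [21]. Bounded Fisher information makes the square root of the density nearly a polynomial of bounded degree. The calculus of graph statistics [22] then reduces the problem to finitely many cycles.

## II. Ericson transition for blocks in the $\beta=4$ case

Let $A$ and $B$ be disjoint sets of $p$ channels each, with $T_c=T_A$ on $A$ and $T_c=T_B$ on $B$. We write $R_A=r_A^2=1-T_A$, likewise for $B$, and

$$
\begin{gathered}
n=\operatorname{tr}T=4\pi\Xi,\qquad \theta_k=\frac{\sum_cT_c^{k+1}}{\sum_cT_c},\\
\kappa=2(1-T_A-T_B)+\theta_1,\qquad \nu=\theta_2-\tfrac34\theta_1^2+3R_AR_B .
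\end{gathered}\tag{2}
$$

We consider three blocks of the rescaled matrix $\sqrt n\,t^{-1}(S-r)t^{-1}$:

1. the $2p\times2p$ reflection block $(A,A)$;
2. the $2p\times2p$ block $(A,B)$, with all spin orientations;
3. the $p\times p$ block $(A{\uparrow},B{\uparrow})$. By spin rotation, any other fixed orientations give the same law.

Let $d_j\in[0,1]$ be the total variation distance between block $j$ and an array of independent standard complex Gaussians. In case 1 independence is understood up to self-duality.

**Theorem.** *Fix $\tau>0$ and let $T_A,T_B\ge\tau$. In case 1, where $B$ may be absent, assume also $R_A\ge\tau$. Put*

$$
\begin{aligned}
s_1^2&=R_A\frac{p^3}{n},\\
s_2^2&=\bigl[\kappa^2+4(R_A^2+R_AR_B+R_B^2)\bigr]\frac{p^4}{n^2},\\
s_3^2&=\frac{\kappa^2}{16}\frac{p^4}{n^2}+\frac{\nu^2}{24}\frac{p^6}{n^4}.
\end{aligned}\tag{3}
$$

*Then, uniformly in $p$, $M$ and all admissible transmission coefficients,*

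$$
d_j\le C_\tau\,(s_j+p/n), \tag{4}
$$

$$
d_j=\operatorname{erf}(s_j)+o(1)\qquad(\Xi\to\infty). \tag{5}
$$

The coefficients in Eq. (3) cannot degenerate. We have $2(R_A+R_B)-\kappa=2-\theta_1\ge1$. Moreover $\theta_2\ge\theta_1^2$ gives

$$\tau^2\le T_AT_B=R_AR_B+\tfrac12(\theta_1-\kappa)\le \nu/3+\sqrt\nu+|\kappa|/2 .$$

Since $p\le n/(2\tau)$, it follows that

$$
s_1\ge c_\tau\,p^{3/2}/n^{1/2},\qquad s_2\ge c_\tau\,p^2/n,\qquad s_3\ge c_\tau\,p^3/n^2. \tag{6}
$$

We now prepare the proof. Constants depend on $M$ and the $T_c$ only through $\tau$.

**Integration by parts.** Put $y=S-r$ and $q=1-Sr=T-yr$. For anti-Hermitian $h$ we differentiate along $U\to gUg^D$ with $g=\exp(s\,tht)$ at $s=0$, and extend complex-linearly in $h$. This gives

$$
\partial_hS=qhy+(qhy)^D,\qquad \partial_hS^\dagger=-y^\dagger hq^\dagger-(y^\dagger hq^\dagger)^D. \tag{7}
$$

A *field* is a matrix function $h(S)$. With the matrix units $E_{ik}$, we set $\partial_h=\sum h_{ik}\partial_{E_{ik}}$ and $\operatorname{div}h=\sum\partial_{E_{ik}}h_{ik}$. Invariance of the ensemble yields

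$$
\mathbb E\,[\partial_hF+F\operatorname{div}h]=0. \tag{8}
$$

Each occurrence of $S$ or $S^\dagger$ in $h$ contributes to the divergence according to

$$
\begin{aligned}
KSK'&\ \longmapsto\ \operatorname{tr}(Kq)\operatorname{tr}(yK')-\operatorname{tr}(yK^Dq^DK'),\\
KS^\dagger K'&\ \longmapsto\ -\operatorname{tr}(Ky^\dagger)\operatorname{tr}(q^\dagger K')+\operatorname{tr}(q^\dagger K^Dy^\dagger K').
\end{aligned}\tag{9}
$$

We call the products of two traces *direct* terms and the single traces *crossed* terms.

**Removing the observed barriers.** Let $P$ be a set of channels and $m=2|P|\le n^{3/4}$. Let $Y$ and $\rho$ be the principal $P$-blocks of $U(1+rU)^{-1}$ and $r$. Let $Z$ be the $P$-block of $S$ in the *opened system*, which has the same $U$ but $T_c=1$ on $P$. The inverse of $U(1+rU)^{-1}$ is $U^{-1}+r$, so

$$
Y=Z(1+\rho Z)^{-1}. \tag{10}
$$

Put $\epsilon=\sqrt{m/n}$. Opening changes $n$ by at most $m$ and $\theta_1$ by $O(\epsilon^2)$. In the rest of this section all quantities refer to the opened system.

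For random $m\times m$ matrices we define $\|K\|_k=(\mathbb E\,m^{-1}\operatorname{tr}|K|^k)^{1/k}$. We write $K=\mathcal O(a)$ if $\|K\|_k\le C_ka$ for every $k$, and use the same notation for scalars. These bounds multiply by Hölder's inequality and survive conditional expectation. The operator norm is $\|K\|$.

Let $e$ be the $2M\times m$ inclusion matrix of $P$, so that $re=0$ and $qe=e$. We define

$$
\begin{gathered}
u=Se=ye,\qquad v=q^\dagger e,\qquad Q=1-uu^\dagger,\qquad w=e^\dagger Q=e^\dagger-Zu^\dagger,\\
L_f=e^\dagger SfSe,\qquad N_f=e^\dagger SfS^\dagger e,\\
\tilde Z=v^\dagger u=Z-L_r,\qquad G=wv=1-Z\tilde Z^\dagger .
\end{gathered}\tag{11}
$$

Then $u^\dagger u=1$ and $wu=0$. On $\Omega=\{\|Z\|<1/4\}$ we have $\|G^{-1}\|\le2$. Equation (7) becomes

$$
\partial_hZ=v^\dagger hu+(v^\dagger hu)^D,\qquad \partial_hZ^\dagger=-u^\dagger hv-(u^\dagger hv)^D. \tag{12}
$$

We call $h$ *vertical* if both expressions vanish, as they do when $h=QhQ$. For vertical fields, Eq. (8) holds conditionally on $Z$.

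**Lemma 1.** *Let $f$ be real and diagonal with $\|f\|\le1$, and let $\chi_f=\operatorname{tr}fy$. Then $\chi_f=\mathcal O(1)$, also in the original system. For fixed $m$ and large $n$, moreover, $\mathbb E[\,|\chi_f|^k\mid Z]\le C_{k,m}$.*

*Proof.* Since $y^D=y$, we may assume $f^D=f$. Write $\chi=\chi_f$. From $y^\dagger y=T-ry-y^\dagger r$ we obtain

$$\operatorname{tr}q=n-\chi_r,\qquad \hat n:=\operatorname{Re}\operatorname{tr}q=\tfrac12(n+\operatorname{tr}y^\dagger y)\ge n/2,\qquad \mathbb E\hat n=n .$$

The field $h=yf$ has divergence $\chi\operatorname{tr}q-\operatorname{tr}[y(T-ry)f]$. The last trace, $\partial_h\chi$ and $\partial_h\bar\chi$ are all bounded by $C\hat n$. We take the real part of Eq. (8) with $F=\bar\chi|\chi|^{2k-2}$. Young's inequality then gives $\mathbb E\,\hat n|\chi|^{2k}\le C_k\mathbb E\hat n$, which proves the first claim.

For the second claim we use $h=QyfQ$. Each additional term in the divergence has a trace containing $e$, which is at most $C_m$. Its cofactor, if there is one, is another such trace or one of $\operatorname{tr}q$, $\operatorname{tr}q^\dagger$, $\operatorname{tr}(yfq)$, $\operatorname{tr}(q^\dagger yf)$ and $\chi$. These terms are therefore bounded by $C_m(\hat n+|\chi|+|\chi_r|)$, while $\partial_h\chi$ and $\partial_h\bar\chi$ change by at most $C_m$. For large $n$ the same argument gives

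$$\mathbb E[\hat n|\chi|^{2k}\mid Z]\le C_{k,m}\,\mathbb E[\hat n+|\chi_r|^{2k}\mid Z].$$

As $n/2\le\hat n\le n+|\chi_r|$, the claim follows first for $f=r$ and then for all $f$. ∎

From now on $f$ and $f_i$ denote real, diagonal, self-dual contractions that vanish on $P$. A *word* is a matrix

$$W=e^\dagger y_0f_1y_1\cdots f_ly_le,\qquad y_i\in\{y,y^\dagger\}.$$

Let $g$ equal $i$ on $P$ and $1$ elsewhere. A function is *odd* if it changes sign under $S\to gSg$. A word is odd when $y_0$ and $y_l$ are the same letter, and invariant otherwise. In particular $Z$ and $L_f$ are odd.

**Lemma 2.** *Every odd word of bounded length is $\mathcal O(\epsilon)$.*

*Proof.* By taking adjoints we may assume $y_0=y_l=y$. We use induction on $l$. For a constant $m\times m$ matrix $\alpha$, let $h=y_0f_1\cdots f_ly_le\,\alpha e^\dagger$. The direct terms are as follows.

- The first letter gives $\operatorname{tr}q\operatorname{tr}\alpha W$.
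- A later letter $y^\dagger$ gives zero, because $e^\dagger q^\dagger f_i=0$.
- A later letter $y$ gives $\operatorname{tr}(y_0f_1\cdots f_iq)\operatorname{tr}\alpha W'$, where $W'$ is a shorter odd word. The first trace is at most $C(n+\operatorname{tr}y^\dagger y)=\mathcal O(n)$.

The crossed terms have the form $\operatorname{tr}\alpha K$ with $\|K\|\le C$. Hence $\operatorname{div}h=\operatorname{tr}\alpha\,[nW+\mathcal O(n\epsilon)]$.

Now insert $\alpha=W^\dagger(WW^\dagger)^{k-1}$. Both $\partial_hW$ and $\partial_hW^\dagger$ are bounded sums of terms $K\alpha K'$ and $K\alpha^DK'$ with bounded $m\times m$ matrices $K,K'$. Differentiating $\alpha$ thus produces products of at most two $m\times m$ traces, containing $2k-2$ factors $W$ or $W^\dagger$, or their duals, in total. From $\mathbb E\operatorname{div}h=0$ and Hölder's inequality,

$$\|W\|_{2k}^{2k}\le C_k\bigl(\epsilon\|W\|_{2k}^{2k-1}+\epsilon^2\|W\|_{2k}^{2k-2}\bigr).$$

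This gives $\|W\|_{2k}\le C_k'\epsilon$. ∎

Since $\epsilon\le n^{-1/8}$, Markov's inequality shows that, for every $c>0$ and $k$,

$$
\Pr(\|Z\|>c)=O(n^{-k}). \tag{13}
$$

Let $\mathcal R$ stand for any polynomial of bounded size in words, in $G^{-1}$ and its dual, and in normalized traces $m^{-1}\operatorname{tr}$ of their products. It is bounded on $\Omega$. If it is odd we write $\mathcal R_-$. Its even monomials then cancel and each remaining monomial contains an odd word, so $\mathcal R_-=\mathcal O(\epsilon)$ on $\Omega$.

On functions of $Z$, let $\bar\partial_\alpha$ be the derivation with $\bar\partial_\alpha Z=0$ and $\bar\partial_\alpha Z^\dagger=\alpha+\alpha^D$.

**Lemma 3.** *On $\Omega$, the field $h_0=u\alpha G^{-1}w$ acts on functions of $Z$ as $-\bar\partial_\alpha$. The fields $h_1=QyfSe\,\alpha^Dw$ and $h_2=QyfS^\dagger e\,\alpha w$ are vertical. Their divergences are $\operatorname{div}h_i=\operatorname{tr}\alpha\Delta_i$, where*

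$$
\Delta_0=\bigl[\operatorname{tr}q^\dagger-\operatorname{tr}(G^{-1}wq^\dagger v)\bigr]G^{-1}Z-mG^{-1}\bigl(\tilde Z+ZN_{r^2}^D\bigr)+\mathcal R_-, \tag{14}
$$

$$
\Delta_1=(\operatorname{tr}q)\,(L_f+N_{rf}Z)+m\mathcal R_-, \tag{15}
$$

$$
\Delta_2=(\operatorname{tr}q)\,(N_f+ZL_{rf}^\dagger)-(\operatorname{tr}fT-2\operatorname{Re}\chi_{rf})\,G+m\mathcal R. \tag{16}
$$

*Proof.* The action on $Z$ follows from Eq. (12). Any trace containing $e$ reduces to an $m\times m$ trace of words, $\alpha$, $G^{-1}$ and their duals. To see this, write $S=y+r$ and insert $ee^\dagger+(1-ee^\dagger)$ between adjacent letters. All crossed terms therefore have the form $\operatorname{tr}\alpha\mathcal R$.

The direct terms of $h_0$ are the following.

- The initial $u$ gives zero, since $wu=0$.
- The final $u^\dagger$ in $w$ gives $\operatorname{tr}q^\dagger\operatorname{tr}(\alpha G^{-1}Z)$.
- The factors $Z$ in $G$ and $w$ give $-m\operatorname{tr}(\alpha G^{-1}\tilde Z)$.
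- In $\tilde Z^\dagger=u^\dagger v$, the factor $u^\dagger$ gives $-\operatorname{tr}(\alpha G^{-1}Z)\operatorname{tr}(G^{-1}wq^\dagger v)$.
- The factor $v$ gives $m\operatorname{tr}(\alpha G^{-1}Zu^\dagger ry^\dagger u)$, and $u^\dagger ry^\dagger u=-N_{r^2}^D$.

This proves Eq. (14).

Next consider $QyfS'e\,\alpha w$ with $S'=S$ or $S^\dagger$. A direct term in which both traces contain $e$ has the form $m\operatorname{tr}\alpha\mathcal R$. The initial $u$ in $Q$ and the final $u^\dagger$ in $w$ give zero. There remain the letters $y$ and $S'$, with $Q$ replaced by $1$. The letter $y$ gives $\operatorname{tr}q\operatorname{tr}(\alpha\,wyfS'e)$, where

$$wyfS'e=e^\dagger SfS'e+Ze^\dagger S^\dagger rfS'e .$$

The letter $S'=S$ gives zero, and $S'=S^\dagger$ gives $-\operatorname{tr}(yfy^\dagger)\operatorname{tr}\alpha G$. This proves Eq. (16), and Eq. (15) after taking the dual.

Finally, $h_0$ and $h_1$ satisfy $h(gSg)=-gh(S)g^{-1}$. Their divergences, and hence their remainders, are odd. ∎

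## III. Density and cumulants of a fixed block

We give the self-dual matrices the inner product $\operatorname{Re}\operatorname{tr}K^\dagger K'$, with gradient $\nabla$. For real $F$ we then have $\bar\partial_\alpha F=\operatorname{tr}\alpha\nabla F$. Define

$$
\psi(\lambda)=\frac1n\operatorname{tr}\ln(1+\lambda T),\qquad \varphi(z)=\psi\Bigl(\frac z{1-z}\Bigr),\qquad V=\frac12\operatorname{tr}\varphi(ZZ^\dagger). \tag{17}
$$

**Lemma 4.** *For fixed $m$ and large $n$, the density of $Z$ on $\Omega$ is $\exp(-nV+\Theta)$. Each derivative of $\Theta$ of positive order is bounded uniformly in $M$ and the $T_c$.*

*Proof.* Opening changes $nV$ by a function with bounded derivatives, so we work in the opened system.

Let $\mathcal B$ be the class of series $\sum_kc_k(Z)b_k$ of the following kind. The $b_k$ are monomials of bounded degree in the $\chi_f$, the entries of $G^{-1}$ and of words of bounded length, and their conjugates. The sums $\sum_k\|c_k\|_{C^l(\Omega)}$ are bounded for each $l$. This class is an algebra. It is stable under conjugation and under the derivations of Lemma 3, because each of those fields contains $e$. By Lemma 1, $\mathbb E[\,|b|\mid Z]\le C_b$ for $b\in\mathcal B$.

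Write $K\approx K'$ if every entry of $K-K'$ equals $\operatorname{div}h+b$. Here $b\in\mathcal B$, and $h$ is a series of the same kind in the fields $h_1,h_2$ and their adjoints, so $h$ is vertical. The relation is preserved by taking adjoints. Since $\operatorname{div}(bh)=b\operatorname{div}h+\partial_hb$, it may also be multiplied by matrices with entries in $\mathcal B$.

Equation (15) gives $nL_{rf}^\dagger\approx-nZ^\dagger N_{r^2f}$. Inserting this into Eq. (16), we find

$$n\,(N_f-ZZ^\dagger N_{r^2f})\approx(\operatorname{tr}fT)\,G .$$

We take $f=r^{2k}(1-ee^\dagger)$, multiply by $(ZZ^\dagger)^k$ and sum over $k\ge0$. The left side telescopes to $n(1-ZZ^\dagger)$. Since $n(1-z)\varphi'(z)=\sum_kz^k\operatorname{tr}(r^{2k}T)$, Eq. (14) yields

$$\Delta_0\approx nG^{-1}Z\approx n\varphi'(ZZ^\dagger)Z=n\nabla V .$$

Subtracting a vertical field from $h_0$ thus gives a field $h$ that acts as $-\bar\partial_\alpha$ and has $\operatorname{div}h=n\bar\partial_\alpha V+b_\alpha$, with $b_\alpha\in\mathcal B$.

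For $b\in\mathcal B$ define a measure on $\Omega$ by $\mu_b(F)=\mathbb E[bF\exp(nV)]$. By Eq. (8), its distributional derivative is $\bar\partial_\alpha\mu_b=-\mu_{b'}$, where $b'=\partial_hb+bb_\alpha\in\mathcal B$. The conjugate derivatives are treated in the same way. Every derivative of $\mu_1$ is therefore a measure dominated by a constant times $\mu_1$. Hence $\mu_1$ has a smooth density whose derivatives are bounded by multiples of itself. This density is positive by Gronwall's inequality, and its logarithm is $\Theta$. ∎

We now regard $V$ as a function of $Y$, with $P\subset A\cup B$. Equation (10) gives

$$
\begin{aligned}
V(Y)&=\tfrac12\operatorname{tr}\psi\Bigl(YY^\dagger\bigl[1-Y\rho-\rho Y^\dagger-Y(1-\rho^2)Y^\dagger\bigr]^{-1}\Bigr),\\
\nabla V(Y)&=(1+\rho Z^\dagger)\,\varphi'(ZZ^\dagger)Z\,(1+Z^\dagger\rho).
\end{aligned}\tag{18}
$$

The quadratic term is $\frac12\operatorname{tr}YY^\dagger$, so $V$ is uniformly convex in a small ball. Let $V^*$ be its local Legendre transform. For fixed $m$, the $k$-th cumulant tensor of $\sqrt nY$ is

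$$
n^{1-k/2}\,\nabla^kV^*(0)+O(n^{-k/2}). \tag{19}
$$

To prove this, insert a smooth cutoff supported in the ball. By Eq. (13) and $\|Y\|\le2/\tau$, the moments change by less than any power of $1/n$. For small $\vartheta$, substitute $Y=Y_\vartheta+Y'/\sqrt n$, where $\nabla V(Y_\vartheta)=\vartheta$. Then $\mathbb E\exp(n\langle\vartheta,Y\rangle)$ is a constant times $\exp(nV^*(\vartheta))$ times an integral over $Y'$. By Lemma 4 this integral is bounded below, and the $\vartheta$-derivatives of its integrand are dominated by polynomials times a fixed Gaussian. Differentiating the logarithm gives Eq. (19).

If $Y$ is block-diagonal with respect to a partition of the channels, then so is $\nabla V$, and $V$ is the sum over the blocks. The same holds for $V^*$.

We take $P=A$ in case 1 and $P=A\cup B$ otherwise. The observed entries and their duals form the orthogonal projection $X$ of $Y$ onto a subspace $\mathcal L$. The reference law is the standard Gaussian on $\mathcal L$. On this subspace $V^*$ equals the Legendre transform $\Phi^*$ of

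$$\Phi(X)=\min\{V(Y):Y-X\perp\mathcal L\},$$

where the minimum is local. We need the first homogeneous terms $\Phi_k$.

In case 1 we have $\Phi=V$, and Eq. (18) gives

$$
\Phi_3^*=-\Phi_3=-\frac{r_A}2\operatorname{tr}\bigl(X^2X^\dagger+XX^{\dagger2}\bigr). \tag{20}
$$

In case 2, write $Y=X+Y'$ with $Y'$ block-diagonal. The cubic term of $V$ vanishes at $Y'=0$. Its part linear in $Y'$ is $\langle Y',K\rangle$, with $K=X\rho X+XX^\dagger\rho+\rho X^\dagger X$. Minimizing gives

$$2\Phi_4=\operatorname{tr}XX^\dagger\Bigl[(X\rho+\rho X^\dagger)^2+X(1-\rho^2)X^\dagger-\tfrac{\theta_1}2XX^\dagger\Bigr]-\operatorname{tr}KK^\dagger .$$

Moving $\rho$ past $X$ or $X^\dagger$ exchanges $r_A$ and $r_B$. Collecting terms, we arrive at

$$
\Phi_4^*=-\Phi_4=\frac\kappa4\operatorname{tr}(XX^\dagger)^2+\frac{r_Ar_B}2\operatorname{tr}\bigl(X^3X^\dagger+XX^{\dagger3}\bigr)+\operatorname{tr}\rho^2XX^{\dagger2}X. \tag{21}
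$$

In case 3, let $x=Y_{A\uparrow,B\uparrow}$. Conjugation by matrices $g\oplus\bar g$, acting on the two spin sectors of each group, shows that $\Phi$ depends only on the singular values of $x$. By additivity it suffices to treat $p=1$.

We choose $Z=\hat Z\oplus\hat Z^{\mathsf T}$ with respect to spin, where $\hat Z=\sqrt z\,ab^{\mathsf T}$ and $a,b\in\mathbb R^2$ are unit vectors. By Eq. (18), the spin-up block of $\nabla V$ is proportional to $(a+\sqrt z\rho b)(b+\sqrt z\rho a)^{\mathsf T}$. The condition $\nabla V\in\mathcal L$ for the minimum therefore holds if $a_2=-\sqrt z\,r_Bb_2$ and $b_1=-\sqrt z\,r_Aa_1$. Normalization and Eq. (10) give

$$a_1^2=\frac{1-zR_B}{1-z^2R_AR_B},\qquad b_2^2=\frac{1-zR_A}{1-z^2R_AR_B},\qquad x=\frac{\sqrt z\,a_1b_2}{a_1^2+b_2^2-1}.$$

With $\lambda=z/(1-z)$, this means

$$
\Phi=\psi(\lambda),\qquad |x|^2=\frac{\lambda(1+\lambda)}{(1+T_A\lambda)(1+T_B\lambda)}. \tag{22}
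$$

Put $c=1-T_A-T_B$. Then $|x|^2=\lambda+c\lambda^2+(c^2-R_AR_B)\lambda^3+\cdots$ and $\psi=\lambda-\theta_1\lambda^2/2+\theta_2\lambda^3/3-\cdots$. Inverting the series, we find for every $p$

$$
\begin{aligned}
\Phi&=\operatorname{tr}\Bigl[xx^\dagger-\frac\kappa2(xx^\dagger)^2+\Bigl(\frac{\kappa^2}4+\frac\nu3\Bigr)(xx^\dagger)^3+\cdots\Bigr],\\
\Phi^*&=\operatorname{tr}\Bigl[xx^\dagger+\frac\kappa2(xx^\dagger)^2+\Bigl(\frac{3\kappa^2}4-\frac\nu3\Bigr)(xx^\dagger)^3+\cdots\Bigr].
\end{aligned}\tag{23}
$$

## IV. Derivation of the Gaussian

We now let $p$ grow and prove Eq. (4). By Eq. (6) we may assume that $n$ is large and $m\le n^{3/4}$. Put $\delta=\epsilon^5+\epsilon/n$. We call $-n^{-1}$ times the gradient of the logarithm of a density its *score*, and denote it by $\Sigma$.

**The score of $Z$.** By Eq. (8) and Lemma 3, $Z$ has a density on $\Omega$ with Lipschitz logarithm, and $n\Sigma_Z=\mathbb E[\Delta_0\mid Z]$. The conditional expectations of $\Delta_1$ and $\Delta_2$ vanish. Using Lemmas 1 and 2, first in Eq. (16) with $f=r^2$ and then in Eq. (15) with $f=r$, we obtain

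$$\mathbb E[N_{r^2}\mid Z]=1-\theta_1+\mathcal O(\epsilon^2),\qquad \mathbb E[\tilde Z\mid Z]=(2-\theta_1)Z+\mathcal O(\epsilon^3).$$

Furthermore $G^{-1}=1+Z\tilde Z^\dagger+\mathcal O(\epsilon^4)$. We also have $wq^\dagger v=1-Zu^\dagger q^\dagger v=1+\mathcal O(\epsilon^2)$, because $u^\dagger q^\dagger v$ is odd. Equation (14) becomes

$$
\Sigma_Z=aZ+(2-\theta_1)ZZ^\dagger Z+\mathcal O(\delta) \tag{24}
$$

on $\Omega$, with a constant $a=1+O(\epsilon^2)$. This form is unchanged when we return to the values of $n$ and $\theta_1$ of the original system, as we now do.

We multiply the law by $\zeta(\|Z\|)$ and renormalize. Here $0\le\zeta\le1$ is smooth, equals $1$ on $[0,1/8]$, vanishes beyond $1/5$, and satisfies $|\zeta'|^k\le C_k\zeta^{k-1}$. By Eq. (13), this changes the law in total variation, and the score in each norm $\|\cdot\|_k$, by less than any power of $1/n$. We use this cut-off law for the rest of the section. Its density is Lipschitz and compactly supported.

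**The score of $Y$.** We have $dZ=(1+Z\rho)\,dY\,(1+\rho Z)$, with real Jacobian $|\det(1+Z\rho)|^{2(m-1)}$. Thus

$$
\begin{aligned}
\Sigma_Y&=(1+\rho Z^\dagger)\Sigma_Z(1+Z^\dagger\rho)-\frac{2(m-1)}n\rho(1+Z^\dagger\rho)\\
&=\Sigma^0(Y)+\epsilon^2\Sigma^1(Y)+\mathcal O(\delta).
\end{aligned}\tag{25}
$$

Since $\varphi'(z)=1+(2-\theta_1)z+\cdots$, we can take $\Sigma^0=Y+\cdots$ to be the Taylor polynomial of $\nabla V$ of degree four. The term $\Sigma^1$ is a polynomial in $Y,Y^\dagger,\rho$ with bounded coefficients.

The score of $X$ is the projection of $\mathbb E[\Sigma_Y\mid X]$ onto $\mathcal L$. In case 1 this already gives $\Sigma_X-X=\mathcal O(\epsilon^2)$.

**Eliminating the unobserved entries.** In cases 2 and 3, split $Y$ and $Y^\dagger$ into blocks according to the classes $A{\uparrow},A{\downarrow},B{\uparrow},B{\downarrow}$. Call a block *hidden* if it is not part of $X$ or $X^\dagger$. We must average products of blocks whose rows lie in $A$ and whose columns lie in $B$.

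Let $K_1Y_{II'}K_2$ be such a product with a hidden factor $Y_{II'}$. Hidden factors of $Y^\dagger$ are treated by taking adjoints. Integration by parts at fixed $X$ gives

$$\mathbb E[K_1(\Sigma_Y)_{II'}K_2\mid X]=\frac1n\sum_{i\in I,\,k\in I'}\mathbb E\bigl[\bar\partial_{E_{ki}}(K_1E_{ik}K_2)\mid X\bigr],$$

where $\bar\partial$ now acts on $Y$. Each differentiated factor produces a direct term $n^{-1}(\operatorname{tr}K)K'$ and a crossed term $-n^{-1}K''$. The products $K'$ and $K''$ still connect $A$ with $B$. They therefore contain a block of $Y$ or $Y^\dagger$ and are $\mathcal O(\epsilon)$.

The crossed terms are thus $\mathcal O(\epsilon/n)$. If $K$ has degree one, then $\operatorname{tr}K=\mathcal O(1)$ by Lemma 1 for the original system. If it has higher degree, then $\operatorname{tr}K=\mathcal O(m\epsilon^2)$. In both cases the direct term is $\mathcal O(\delta)$. Only degree zero remains, and then $n^{-1}\operatorname{tr}K=\epsilon^2/4$.

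Under $\mathbb E[\,\cdot\mid X]$ we may consequently replace, with error $\mathcal O(\delta)$,

$$
K_1Y_{II'}K_2\ \longrightarrow\ K_1\bigl(Y-\Sigma^0-\epsilon^2\Sigma^1\bigr)_{II'}K_2+\frac{\epsilon^2}4\sum K', \tag{26}
$$

where each $K'$ has two factors fewer than the left side.

Give each block weight one and $\epsilon^2$ weight two. The first term in Eq. (26) raises the weight. The second preserves the weight and lowers the degree. Terms of weight at least five are $\mathcal O(\delta)$, so a bounded number of replacements removes all hidden factors. The remaining products have odd degree, because observed blocks connect $A$ with $B$. In case 2 this gives $\Sigma_X-X=\mathcal O(\epsilon^3)$.

In case 3 the only remaining products are $x$, $\epsilon^2x$ and $xx^\dagger x$. Hence

$$
(\Sigma_X)_{A\uparrow,B\uparrow}=a'x+b'xx^\dagger x+\mathcal O(\delta). \tag{27}
$$

To find $b'$, drop all terms carrying $\epsilon^2$ from the calculation. Each replacement then subtracts a product containing a hidden block of $\Sigma^0$ or of its adjoint. At the minimizer that defines $\Phi(X)$, the hidden blocks of $\nabla V$ vanish and the observed blocks equal $\nabla\Phi$. Substituting this minimizer and comparing cubic terms with Eq. (23) gives $b'=-\kappa$.

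To find $a'$, multiply Eq. (27) by $x^\dagger$, take the trace and average. The left side equals $p^2/n$ by integration by parts. Equation (19) for two channels gives $\mathbb E\operatorname{tr}xx^\dagger=(p^2/n)(1+O(1/n))$. It follows that $|a'-1|\,\epsilon\le C(|\kappa|\epsilon^3+\delta)$, and so $\Sigma_X-X=\mathcal O(|\kappa|\epsilon^3+\delta)$.

**Fisher information.** Let $\mathbb E_0$ denote the Gaussian average. Let $\Psi\ge0$ be the square root of the cut-off density of $\xi=\sqrt nX$ relative to the Gaussian. We have shown that

$$
4\,\mathbb E_0|\nabla\Psi|^2=nm\,\|\Sigma_X-X\|_2^2\le C
\begin{cases}
p^3/n,& j=1,\\
p^4/n^2,& j=2,\\
\kappa^2p^4/n^2+p^6/n^4+p^2/n^2,& j=3.
\end{cases}\tag{28}
$$

The squared total variation distance of the cut-off law from the Gaussian is at most $1-(\mathbb E_0\Psi)^2$. By the Gaussian Poincaré inequality, this is at most $\mathbb E_0|\nabla\Psi|^2$. Together with Eq. (6), this proves Eq. (4).

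## V. Corrections of higher order and the transition curve

It suffices to prove Eq. (5) along sequences with $n\to\infty$ and $s_j\to s\in[0,\infty]$. For $s=0$ it follows from Eqs. (4) and (6).

Let $0<s<\infty$. Then $p\to\infty$, and $p$ is $O(n^{1/3})$, $O(n^{1/2})$ or $O(n^{2/3})$ in cases 1, 2 and 3. In case 3 also $\kappa p^2=O(n)$. We call the order $k$ *critical* if $k=3$ in case 1, $k=4$ in case 2, or $k\in\{4,6\}$ in case 3.

The true law, the cut-off law and the Gaussian law are invariant under permutations within each group and under sign changes of single channels. The mean of $\xi$ vanishes. In cases 2 and 3 all odd cumulants vanish as well. Subtract from the cumulants of $\xi$ those of the standard Gaussian. By Eqs. (19) and (23), the resulting *reduced cumulants* of order $k$ are

$$
O(p^{-k/2})\ \text{ for critical }k,\qquad o(p^{-k/2})\ \text{ otherwise}. \tag{29}
$$

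**Diagrams.** Expand each $2\times2$ block of $\xi$ in quaternion units and take normalized real and imaginary parts. In case 3 take those of the entries themselves. Each real coordinate is a coloured edge between two channels, or a loop in case 1. Permutations of the channels permute the coordinates up to sign.

Let $\Gamma$ be a coloured multigraph whose $v$ vertices are assigned to the groups and have positive even degrees. Define

$$H_\Gamma=p^{-v/2}\sum\ {:}\prod_{\text{edges}}\xi_{\text{edge}}{:}\ .$$

The sum runs over labellings of the vertices by distinct channels, and the colons denote Gaussian Wick ordering. After discarding zeros and repetitions up to sign, the $H_\Gamma$ form an orthogonal basis of the invariant polynomials. Their Gaussian norms have positive limits.

We recall how they multiply [22]. A product of several $H_{\Gamma_i}$ is expanded by identifying vertices of different factors and contracting coincident edges in pairs. If $v''$ vertices become isolated and $v'$ remain, the term has a coefficient of order $p^{\,v''+v'/2-\sum_iv_i/2}$.

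Each isolated vertex comes from at least two original ones, so the exponent is never positive. It vanishes only if whole components are contracted in pairs and nothing else is identified. In the limit, the $H_\gamma$ with $\gamma$ connected therefore multiply like independent centred Gaussian variables. Each $H_\Gamma$ becomes the Wick product of its components. These are polynomial identities with convergent coefficients, so they can be averaged under the true law too.

Under the true law, the average of a Wick product is a sum over partitions of its edges into reduced cumulants. If $\Gamma$ has $k$ edges, Eq. (29) gives $\mathbb EH_\Gamma=O(p^{(v-k)/2})$. This tends to zero unless $v=k$, that is, unless $\Gamma$ is a union of disjoint cycles.

For such a union, sign invariance forces each part of the partition to consist of whole cycles. If a part contains several cycles, the leading term in Eq. (19) vanishes by additivity of $V^*$, and the contribution is negligible. Hence $\mathbb EH_\Gamma$ factorizes asymptotically over the components.

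Pass to a subsequence on which $\mathbb EH_\gamma\to\mu_\gamma$. By the method of moments, the $H_\gamma$ converge under the true law to independent Gaussians with unchanged variances and means $\mu_\gamma$. Only the finitely many cycles of critical length can have $\mu_\gamma\ne0$. The total variation distance between the shifted and the centred limit laws is

$$\operatorname{erf}(\eta/\sqrt8),\qquad \eta^2=\sum_\gamma\frac{\mu_\gamma^2}{\lim\mathbb E_0H_\gamma^2}.$$

**The size of the shift.** For a single cycle, moment and cumulant coincide. By Eq. (19), $\eta^2$ is thus the limiting Gaussian mean square of $\sum_{k\text{ critical}}n^{1-k/2}\Phi_k^*$, with all traces restricted to distinct channels.

A term with given channels has mean square $2^k$ in cases 1 and 2, from the sum over spins, and mean square $1$ in case 3. Two terms are equal if a rotation or reflection matches their channels and their pattern of adjoints. Otherwise they are orthogonal. Counting these symmetries gives, for standard Gaussian arguments:

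| Case | Restricted trace | Leading mean square |
|---|---|---|
| 1 | $\operatorname{tr}X^2X^\dagger$ | $16p^3$ |
| 2 | $\operatorname{tr}(XX^\dagger)^2$ | $128p^4$ |
| 2 | $\operatorname{tr}X^3X^\dagger$ | $64p^4$ |
| 2 | $\operatorname{tr}\rho^2XX^{\dagger2}X$ | $32(R_A^2+R_B^2)p^4$ |
| 3 | $\operatorname{tr}(xx^\dagger)^l$, $l=2,3$ | $l\,p^{2l}$ |

We insert these values into Eqs. (20), (21) and (23). The term $3\kappa^2/4$ is negligible, since $\kappa^2p^3/n^2=O(1/p)$. In all three cases the result is $\eta^2=8s^2$.

**The cycles carry the whole distance.** By Eq. (28), $\mathbb E_0|\nabla\Psi|^2$ is bounded. The Hermite truncation $\Psi_\ell$ at degree $\ell$ therefore satisfies

$$\mathbb E_0(\Psi-\Psi_\ell)^2\le C/\ell .$$

It is an invariant polynomial of norm at most one, so its coefficients in the basis $H_\Gamma$ are bounded. Along a further subsequence, $\Psi_\ell=F(H)+o(1)$ in Gaussian $L^2$. Here $F$ is a fixed polynomial in a finite list $H$ of connected diagrams, which we take to include all critical cycles. Consequently

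$$
\mathbb E_0\bigl|\Psi^2-F(H)^2\bigr|\le C\ell^{-1/2}+o(1). \tag{30}
$$

Let $\mathcal E$ be the density of the shifted limit law of $H$ relative to the centred one. Testing Eq. (30) against bounded continuous functions of $H$ gives $\|\mathcal E-F^2\|_{L^1}\le C\ell^{-1/2}$ in the limiting Gaussian space. Convergence of all moments justifies the passage to the limit. Using Eq. (30) once more,

$$d_j=\tfrac12\mathbb E_0|\Psi^2-1|+o(1)=\tfrac12\|\mathcal E-1\|_{L^1}+O(\ell^{-1/2})+o(1).$$

Since $\ell$ is arbitrary, every limit point of $d_j$ equals $\operatorname{erf}(s)$.

Finally let $s=\infty$. Observing only $p'\le p$ channels of each group cannot increase $d_j$, and it leaves $n$, $\kappa$ and $\nu$ unchanged. We can choose $p'$ so that the corresponding $s_j$ tends to any given finite $s'>0$. Thus $\liminf d_j\ge\operatorname{erf}(s')$ for every $s'$, and $d_j\to1$. This completes the proof of the theorem. ∎

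## VI. Comparison with single-amplitude results

For one rescaled amplitude, Eqs. (19) and (23) give

$$
\mathbb E|\xi|^4-2(\mathbb E|\xi|^2)^2=\frac{2\kappa}n+O(n^{-2}). \tag{31}
$$

The quartic coefficient of [4] is recovered for $\theta_1\to0$. This is the limit of many weak channels, in which the channel factor can be replaced by an exponential. In general $\theta_1$ contributes at the same order and shifts the zero of the correction.

Ideal coupling provides a check. A column of $S$ then has one vanishing entry and is uniform on the unit sphere of $\mathbb C^{n-1}$. The left side of Eq. (31) is exactly $-2n/(n-1)^2$, in agreement with $\kappa=-1$. Also, $T_AT_B|x|^2$ in Eq. (22) is the function $\omega^2$ of the supersymmetric integral in [4], evaluated at $\lambda_0=1+2\lambda$.

For $M$ equivalent channels with fixed transmission coefficient $T$, we have $\kappa=2-3T$, and the theorem gives

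$$
d_3=o(1)+
\begin{cases}
\operatorname{erf}\Bigl(\dfrac{|2-3T|\,p^2}{8TM}\Bigr),&T\ne2/3,\\[3mm]
\operatorname{erf}\Bigl(\dfrac{p^3}{8\sqrt6\,M^2}\Bigr),&T=2/3.
\end{cases}\tag{32}
$$

Take $T=2/3$ and $M^{1/2}\ll p\ll M^{2/3}$. Each of the four spin arrays is then asymptotically indistinguishable from independent Gaussians. Its $p^2$ rescaled cross sections are accordingly indistinguishable from independent exponential variables. Nevertheless, the distance of the four arrays together from the Gaussian law tends to one. The last two terms of Eq. (21) are responsible: they involve the time-reversed amplitudes and do not vanish with $\kappa$.

## VII. Conclusion

For the symplectic Poisson kernel we determined the full Ericson transition of three blocks. The observed groups have equal size and constant transmission coefficients bounded away from zero, while the unobserved channels are arbitrary.

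Three-cycles end the Gaussian law of a non-ideal reflection block at $p\sim\Xi^{1/3}$. Four-cycles end it for the full block between the groups at $p\sim\Xi^{1/2}$. At fixed spin orientations the four-cycles cancel to leading order when

$$T_A+T_B=1+\frac{\sum_cT_c^2}{2\sum_cT_c}.$$

The threshold for the number of amplitudes then rises from order $\Xi$ to order $\Xi^{4/3}$, and the six-cycles cannot be cancelled at the same time. Strongly rectangular blocks, observed channels with vanishing transmission, and the classes $\beta=1,2$ are not covered by our theorem.
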